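# A Short Proof of the Accuracy Criterion for Supermajority Sentiment Detection in Large Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong and Negi showed that a supermajority among $n$ members of a social network is detected accurately from noisy measurements when the average sentiment avoids the threshold on the scale $1/\sqrt n$, and inaccurately when it does not. We prove their theorem, with the same error exponent, by differentiating one explicit function twice and applying the Markov and Cauchy–Schwarz inequalities. No central limit theorem is needed. The proof gives two-sided bounds for finite networks, and hence converse statements. The same function also yields their Gaussian formula for the error probability, uniformly over all sentiment configurations.

## I. Introduction

A pollster who wants to know whether two thirds of a community support a proposal usually sees each opinion only through noise. Averaging over $n$ members reduces this noise to order $1/\sqrt n$. Whether that is enough depends on how close the true level of support is to two thirds, and this in turn depends on how the members influence one another.

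Tong and Negi studied the problem under an Ising model of the sentiments, first for simple majorities [2] and then for general thresholds with an external influence [1]. The main conclusion of [1] is its Theorem 3, which we call the *accuracy criterion*. Its three parts say when the error probability vanishes, when it stays positive, and when it decays exponentially.

Their proof of the first and third parts quotes Hoeffding's inequality [3]. The second part takes a longer route. A conditional central limit theorem is derived in [2] from the Lindeberg–Feller and Lévy theorems. The limit is then passed through an expectation to give a Gaussian formula for the error probability [1, Theorem 2], and that formula is bounded below. Since the law of the sentiments changes with $n$, passing to the limit also calls for uniformity over configurations, which is left implicit. One could instead quote the Berry–Esseen theorem or a general lower tail bound such as [4, Theorem 1], but the work would then be done by the quoted result.

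We consider three questions:

- Can the criterion be proved from first principles, without normal approximation?
- Can one calculation cover all three parts?
- Does that calculation also give the Gaussian formula?

The answer to each is yes. Given the sentiments, the log moment generating function of the detector's statistic is explicit. Its second derivative is at most $1$, which bounds the error above. On a long interval the second derivative is also at least a positive constant, which bounds the error below.

The individual devices are classical. The upper bound is the argument of Chernoff [5] and Hoeffding [3]. The lower bound applies the second moment idea of Paley and Zygmund [6] to an exponential, as Zhang and Zhou [4] do for general random variables; theirs is the closest earlier work in method. The description of the measurement channel as an Ising field appears in [2]. For the Gaussian formula we use, and rederive, the differentiation formula of Margulis [7] and Russo [8]. It gives an analogue of the beta integral for binomial tails, whose use in asymptotics is well known [9], [10]. Our contribution is the resulting short route to the theorems of [1]. None of the cited results is assumed in our proofs.

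Section II fixes the notation. Section III proves the criterion, in Theorems 1 and 2, and then treats the Gaussian formula and the moment conditions of [1]. Section IV gives two examples, one of which shows that a moment condition in [1] must be amended. Section V concludes.

## II. System Model

The sentiments form a random vector $\boldsymbol X\in\{-1,1\}^n$ with average $\overline{X_n}$. In [1] its law is the Ising prior
$$
\mathbb P(\boldsymbol X=\boldsymbol x)\propto\exp(\beta\,\boldsymbol x^TA_n\boldsymbol x+h\,\boldsymbol 1^T\boldsymbol x),\tag{1}
$$
with adjacency matrix $A_n$, connection strength $\beta>0$ and external influence $h$. We use (1) only in Section IV. Elsewhere the law of $\boldsymbol X$ is arbitrary for each $n$.

### A. Supermajority Sentiment Detection

The measurement vector $\boldsymbol Y$ is obtained by flipping each $X_i$ independently with probability $p$, where $0<p<1/2$. (The condition $p>0$ is implicit in [1]; without noise the detector never errs.) Put $\rho=1-2p$. For a threshold $S\in(-1,1)$, the supermajority sentiment, its detector and the error probability are
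$$
m=\operatorname{sign}(\overline{X_n}-S),\qquad
\hat m=\operatorname{sign}(\overline{Y_n}-\rho S),\qquad
P_e^{(n)}=\mathbb P(\hat m\ne m).
$$
As in [1], $n(1+S)/2$ is not an integer, so $m=\pm1$. Define
$$
\Delta=\sqrt n\,|\overline{X_n}-S|,\qquad R=-m\sqrt n\,(\overline{Y_n}-\rho S).
$$
Thus $\Delta$ is the true margin, and $R$ is the measured margin in the wrong direction. Whatever value is assigned to $\operatorname{sign}(0)$,
$$
\{R>0\}\subseteq\{\hat m\ne m\}\subseteq\{R\ge0\}.\tag{2}
$$

We write $\mathbb P_{\boldsymbol x}$ and $\mathbb E_{\boldsymbol x}$ for probability and expectation given $\boldsymbol X=\boldsymbol x$, and set $\varepsilon(\boldsymbol x)=\mathbb P_{\boldsymbol x}(\hat m\ne m)$. Then $P_e^{(n)}=\mathbb E[\varepsilon(\boldsymbol X)]$. Finally, define $\theta>0$ by $\tanh\theta=\rho$, and let
$$
C_p=\frac{\rho^2}{2},\qquad \kappa=\frac1{\cosh^2(\theta+1)},\qquad \lambda_B=\frac{2(B+1)}{\kappa}\quad(B>0).
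$$

## III. Error Performance of the Detector

We start with bounds for a fixed network size and a fixed configuration. Averaging part (a) over $\boldsymbol X$ gives [1, Theorem 1].

**Theorem 1.** *For every $n$ and every $\boldsymbol x\in\{-1,1\}^n$:*

*(a) $\varepsilon(\boldsymbol x)\le\exp(-C_p\Delta^2)$.*

*(b) If $\Delta\le B$ and $n\ge\lambda_B^2$, then $\varepsilon(\boldsymbol x)\ge\exp(-2\lambda_B^2)$.*

*Proof:* Under $\mathbb P_{\boldsymbol x}$ the signs $V_i=-mY_i$ are independent, with $\mathbb P_{\boldsymbol x}(V_i=u)=e^{\theta_iu}/(2\cosh\theta)$, where $\theta_i=-mx_i\theta=\pm\theta$. Since $R=m\rho S\sqrt n+\sum_iV_i/\sqrt n$,
$$
K(\lambda):=\log\mathbb E_{\boldsymbol x}[e^{\lambda R}]
=m\rho S\sqrt n\,\lambda+\sum_{i=1}^n\log\frac{\cosh(\theta_i+\lambda/\sqrt n)}{\cosh\theta}.
$$
We have $K(0)=0$ and $K'(0)=\mathbb E_{\boldsymbol x}[R]=-\rho\Delta$. By Taylor's formula, for some $\xi$ between $0$ and $\lambda$,
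$$
K(\lambda)=-\rho\Delta\lambda+\frac{\lambda^2}{2}K''(\xi),\qquad
K''(\xi)=\frac1n\sum_{i=1}^n\frac1{\cosh^2(\theta_i+\xi/\sqrt n)}.\tag{3}
$$
In particular, $K''\le1$ everywhere, and $K''\ge\kappa$ on $[-\sqrt n,\sqrt n]$.

For part (a), Markov's inequality with (2) and (3) gives
$$
\varepsilon(\boldsymbol x)\le e^{K(\rho\Delta)}\le e^{-\rho^2\Delta^2/2}.
$$

For part (b), take $\lambda=\lambda_B$. By (3), $K(\lambda)\ge\lambda(\kappa\lambda/2-B)=\lambda\ge2$ and $K(2\lambda)\le2\lambda^2$. The Cauchy–Schwarz inequality and (2) now give
$$
2\le\mathbb E_{\boldsymbol x}[e^{\lambda R}]
\le1+\mathbb E_{\boldsymbol x}\big[e^{\lambda R}\mathbf 1_{\{R>0\}}\big]
\le1+e^{\lambda^2}\sqrt{\varepsilon(\boldsymbol x)}.
$$
Hence $\varepsilon(\boldsymbol x)\ge e^{-2\lambda^2}$. ∎

The accuracy criterion follows by averaging.

**Theorem 2** (Tong and Negi [1, Theorem 3]).

*(a) If $\mathbb P(\sqrt n|\overline{X_n}-S|\le B)\to0$ for every $B>0$, then $P_e^{(n)}\to0$.*

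*(b) If $\liminf_n\mathbb P(\sqrt n|\overline{X_n}-S|\le B)>0$ for some $B>0$, then $\liminf_nP_e^{(n)}>0$.*

*(c) If $\limsup_n\frac1n\log\mathbb P(|\overline{X_n}-S|\le b)\le-\alpha_b$ for some $b,\alpha_b>0$, then*
$$
\limsup_{n\to\infty}\frac1n\log P_e^{(n)}\le-\min\{\alpha_b,\,C_pb^2\}.
$$

*Proof:* By Theorem 1, for every $B>0$,
$$
e^{-2\lambda_B^2}\,\mathbb P(\Delta\le B)\;\le\;P_e^{(n)}\;\le\;\mathbb P(\Delta\le B)+e^{-C_pB^2}.\tag{4}
$$
The upper bound holds for all $n$, and the lower bound for $n\ge\lambda_B^2$. For part (a), let $n\to\infty$ and then $B\to\infty$ in the upper bound. Part (b) follows from the lower bound. For part (c), put $B=b\sqrt n$ in the upper bound, and bound the sum by twice its larger term. ∎

This completes the proof of the main theorem. The rest of the paper draws further consequences from the same calculation. First, because (4) is two-sided, the hypotheses of the criterion are also necessary.

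**Corollary 1.** *The converses of Theorem 2(a) and (b) hold. Moreover, $P_e^{(n)}$ decays exponentially if and only if $\mathbb P(|\overline{X_n}-S|\le b)$ does so for some $b>0$.*

*Proof:* The converse of (a) follows from the lower bound in (4). For the converse of (b), use the upper bound with $B$ so large that $e^{-C_pB^2}<\liminf_nP_e^{(n)}$.

In the last assertion, "if" is Theorem 2(c). For "only if", let $0<b<\kappa/2$ and $B=b\sqrt n$. Then $\lambda_B^2/n\to4b^2/\kappa^2<1$, so the lower bound applies for large $n$ and gives
$$
\limsup_n\frac1n\log\mathbb P(|\overline{X_n}-S|\le b)\le\limsup_n\frac1n\log P_e^{(n)}+\frac{8b^2}{\kappa^2}.
$$
The right side is negative when $b$ is small. ∎

The Gaussian formula of [1] is no longer needed for the criterion, but it identifies the limiting error probability. We recover it by expressing $\varepsilon(\boldsymbol x)$ through the function $K$ of (3).

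**Lemma 1.** *For every $n$ and $\boldsymbol x$ there is a continuous function $r$, with $|r(\lambda)|\le4|\lambda|/\sqrt n$, such that*
$$
\varepsilon(\boldsymbol x)=\frac{\int_{-\infty}^0e^{-K(\lambda)+r(\lambda)}\,d\lambda}{\int_{-\infty}^{\infty}e^{-K(\lambda)+r(\lambda)}\,d\lambda}.\tag{5}
$$

*Proof:* Let $\mathbb P^\lambda$ have density $e^{\lambda R-K(\lambda)}$ with respect to $\mathbb P_{\boldsymbol x}$. Under $\mathbb P^\lambda$ the $V_i$ are independent, and $V_i=1$ with probability
$$
\pi_i(\lambda)=\tfrac12\big(1+\tanh(\theta_i+\lambda/\sqrt n)\big).
$$
Put $G(\lambda)=\mathbb P^\lambda(\hat m\ne m)$, so that $G(0)=\varepsilon(\boldsymbol x)$. As $\lambda\to\pm\infty$, the law of $R$ concentrates at $\sqrt n(m\rho S\pm1)$. Since $|\rho S|<1$, we get $G(-\infty)=0$ and $G(\infty)=1$.

Changing $V_i$ from $-1$ to $1$ raises $R$ by $2/\sqrt n$, so by (2) it cannot remove an error. Let $E_i$ be the event, determined by the other signs, that this change creates an error. The error probability is affine in each $\pi_i$, with slope equal to the probability of $E_i$. By the chain rule,
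$$
G'(\lambda)=\sum_{i=1}^n\pi_i'(\lambda)\,\mathbb P^\lambda(E_i).
$$

Write $\gamma=e^{2|\lambda|/\sqrt n}$. On $E_i$ we have $|R|\le2/\sqrt n$ by (2), so $\mathbb P^\lambda(E_i)$ is within a factor $\gamma$ of $e^{-K(\lambda)}\mathbb P^0(E_i)$. Also,
$$
\pi_i'(\lambda)=\frac1{2\sqrt n\cosh^2(\theta_i+\lambda/\sqrt n)}
$$
is within a factor $\gamma$ of $\pi_i'(0)$, because $\log\cosh$ is $1$-Lipschitz. Therefore $G'(\lambda)$ is within a factor $\gamma^2$ of $G'(0)e^{-K(\lambda)}$.

As $G$ is not constant, $G'(0)>0$. We may thus write $G'=G'(0)e^{-K+r}$ with $r$ as stated. Substituting this in $G(0)=\int_{-\infty}^0G'\big/\int_{-\infty}^\infty G'$ gives (5). ∎

Let $Q$ be the standard normal tail function, and put $v=4p(1-p)=1/\cosh^2\theta$ and $D_p=\rho/\sqrt v$. The next statement is a uniform version of [1, Theorem 2].

**Theorem 3.** *As $n\to\infty$,*
$$
\max_{\boldsymbol x\in\{-1,1\}^n}|\varepsilon(\boldsymbol x)-Q(D_p\Delta)|\to0.
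$$
*Consequently $P_e^{(n)}-\mathbb E[Q(D_p\sqrt n|\overline{X_n}-S|)]\to0$, so these two sequences have the same $\liminf$ and the same $\limsup$.*

*Proof:* By compactness of $[0,\infty]$, it suffices to show that the difference tends to $0$ along any sequence of configurations with $n\to\infty$ and $\Delta\to d\in[0,\infty]$. If $d=\infty$, both terms tend to $0$, the first by Theorem 1(a).

Suppose $d<\infty$. For fixed $\lambda$, the factor $K''(\xi)$ in (3) tends to $v$, because $|\theta_i|=\theta$ for every $i$. Hence the integrand in (5) tends pointwise to $\exp(\rho d\lambda-v\lambda^2/2)$.

To dominate it, put $B=d+1$, and take $n$ so large that $\Delta\le B$ and $n\ge\max\{64,\lambda_B^2\}$. By (3), $K(\pm\lambda_B)\ge\lambda_B$. Since $K$ is convex and $K(0)=0$, it follows that $K(\lambda)\ge|\lambda|$ for $|\lambda|\ge\lambda_B$. For $|\lambda|\le\lambda_B$, (3) gives $K(\lambda)\ge-B\lambda_B$. As $|r(\lambda)|\le|\lambda|/2$, the integrand is everywhere at most $e^{(B+1)\lambda_B-|\lambda|/2}$.

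By dominated convergence,
$$
\varepsilon(\boldsymbol x)\to
\frac{\int_{-\infty}^0e^{\rho d\lambda-v\lambda^2/2}\,d\lambda}{\int_{-\infty}^\infty e^{\rho d\lambda-v\lambda^2/2}\,d\lambda}.
$$
This ratio is the probability that a normal variable with mean $\rho d/v$ and variance $1/v$ is negative. It equals $Q(D_pd)$, which is also the limit of $Q(D_p\Delta)$. The second assertion follows by averaging over $\boldsymbol X$. ∎

Finally, the criterion can often be checked from moments or from concentration. Write $\mu_n=\mathbb E[\overline{X_n}]$, and let $\mathbb V$ denote variance.

**Corollary 2.**

*(a) If $\sqrt n|\mu_n-S|\to\infty$ and $\mathbb V[\overline{X_n}]/(\mu_n-S)^2\to0$, then $P_e^{(n)}\to0$. This holds in particular if $\mu_n\to\mu\ne S$ and $\mathbb V[\overline{X_n}]\to0$.*

*(b) If $\sqrt n|\mu_n-S|$ and $n\mathbb V[\overline{X_n}]$ are bounded, then $\liminf_nP_e^{(n)}>0$.*

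*(c) If $0<b<|\mu-S|$ and $\limsup_n\frac1n\log\mathbb P(|\overline{X_n}-\mu|\ge b)\le-\alpha_b<0$, then*
$$
\limsup_n\frac1n\log P_e^{(n)}\le-\min\{\alpha_b,\,C_p(|\mu-S|-b)^2\}.
$$

*Proof:* We verify the hypothesis of the corresponding part of Theorem 2.

For part (a), fix $B$. For large $n$, $\Delta\le B$ implies $|\overline{X_n}-\mu_n|\ge|\mu_n-S|/2$. By Chebyshev's inequality this has probability at most $4\mathbb V[\overline{X_n}]/(\mu_n-S)^2$, which tends to $0$.

For part (b), $\mathbb E[\Delta^2]=n(\mu_n-S)^2+n\mathbb V[\overline{X_n}]$ is bounded. By Markov's inequality, some fixed $B$ satisfies $\mathbb P(\Delta\le B)\ge1/2$ for all $n$.

For part (c), $|\overline{X_n}-S|\le|\mu-S|-b$ implies $|\overline{X_n}-\mu|\ge b$. ∎

This recovers [1, Theorem 4] with two amendments. In the hypothesis of part (c) we have restored a missing minus sign. In part (b), [1] assumes only $\mu_n\to S$ where we assume $\mu_n-S=O(1/\sqrt n)$. Proposition 2 below shows that the weaker assumption is insufficient.

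## IV. Network Examples

We now take the prior (1) on two simple sequences of graphs.

### A. Empty graph

With no edges, the sentiments are independent, $\mu_n=\tanh h$ and $n\mathbb V[\overline{X_n}]\le1$. Corollary 2 gives the following dichotomy from [1], now without any normal approximation.

**Proposition 1.** *In the Empty graph, $P_e^{(n)}\to0$ if $S\ne\tanh h$, and $\liminf_nP_e^{(n)}>0$ if $S=\tanh h$.*

### B. Sparse Matching graph

Let the graph consist of $k=\lfloor n^{3/4}/2\rfloor$ disjoint edges and $n-2k$ isolated vertices. Choose $h>0$ so that $S=\tanh h$ is irrational, which excludes $\overline{X_n}=S$. An isolated vertex has mean $S$. Summing (1) over the four states of an edge shows that a matched vertex has mean
$$
\nu=\frac{\sinh2h}{\cosh2h+e^{-4\beta}}>\frac{\sinh2h}{\cosh2h+1}=S.
$$
Thus $\mu_n-S=2k(\nu-S)/n\sim(\nu-S)n^{-1/4}$. The components are independent and have at most two vertices, so $n\mathbb V[\overline{X_n}]\le2$. Corollary 2(a) therefore applies.

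**Proposition 2.** *In the Sparse Matching graph with these parameters, $\mathbb E[\overline{X_n}]\to S$ and $n\mathbb V[\overline{X_n}]\le2$, yet $P_e^{(n)}\to0$.*

So [1, Theorem 4(b)] fails as printed, although the accuracy criterion itself is unaffected. Connections among a vanishing fraction of the members can make an inaccurate poll accurate.

## V. Conclusion

We proved all three parts of the accuracy criterion of Tong and Negi from the single expansion (3), using only the Markov and Cauchy–Schwarz inequalities. The proof holds for every prior on the sentiments, and its finite-size bounds show that the conditions of the criterion are necessary as well as sufficient. Combined with the integral formula (5), the same expansion gives the exact asymptotic error probability.
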